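# Discretization over Irregular Index Sets in Semi-Infinite Programming: The number of gridpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many gridpoints are needed to guarantee a discretization error of order $d^2$ in semi-infinite programs whose constraints have a Lipschitz gradient in the index variable. The grid is chosen independently of the constraints. The compact index set $Y\subset\mathbb R^m$, $m\ge2$, is only assumed to be covered by $O(r^{-s})$ balls of radius $r$. We determine the exact worst-case order of this number. It is $d^{-s}$ for $s>m-1$, it is $d^{-s}\sqrt{\log(1/d)}$ for $s=m-1$, and it is $d^{-2\alpha}$ for $s<m-1$, where $\alpha\in(s/2,s)$ is given by a linear recursion. For curves of bounded length in $\mathbb R^3$ the order is $d^{-3/2}$. For $s<m-1$ we also obtain the sharp worst-case exponent for the approximation of $\operatorname{conv}Y$ by inscribed polytopes.

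**Keywords:** Semi-infinite programming, discretization, covering numbers, approximation of convex hulls.

**Mathematics Subject Classification 2020:** 90C34, 52A27, 28A80.

## 1 Introduction

We consider semi-infinite programs

$$\text{SIP:}\quad \min\ f(x)\qquad\text{s.t.}\ \ x\in F=\{x\in\mathbb R^n\mid g(x,y)\le0,\ y\in Y\},$$

where $Y$ is a non-empty compact subset of the closed Euclidean unit ball $B\subset\mathbb R^m$. A *grid* is a finite non-empty set $G\subset Y$. Replacing $Y$ by $G$ gives a finite program SIP$(G)$ with feasible set $F(G)$ (see [8], [14] for surveys). A point $\bar x\in F$ is a strict local minimizer of order $p\in\{1,2\}$ if, with some $q>0$,

$$f(x)-f(\bar x)\ge q\,\|x-\bar x\|^p\qquad\text{for all } x\in F \text{ near } \bar x. \tag{1}$$

Still [15] showed that grids of mesh-size $d$ lead to errors $O(d)$ in the value and $O(d^{1/p})$ in the minimizer. He also found a way to double both exponents. If $Y$ is described by finitely many $C^2$-constraints satisfying the Mangasarian-Fromovitz condition, it suffices that the grid has mesh-size $d$ on each face of $Y$. For a box, or a compact smooth manifold with corners, of dimension $s$, such a grid needs only $O(d^{-s})$ points. The better rate then costs no more than a constant factor.

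The present paper asks what the better rate costs when $Y$ has no such structure. Smoothness of the defining inequalities alone gives no structure, since every compact set has the form $\{y\mid v(y)\le0\}$ with $v\in C^\infty$. We retain only the size of $Y$ and assume that it can be covered by $O(r^{-s})$ balls of radius $r$, where $0<s\le m$.

To state the question precisely, define the *defect* of a grid by

$$\Delta(G):=\max_{\|z\|\le2}\ \big(\operatorname{dist}(z,G)^2-\operatorname{dist}(z,Y)^2\big). \tag{2}$$

We will see that, up to constant factors, $\Delta(G)$ is the largest error made by maximizing over $G$ instead of $Y$ a function with bounded and Lipschitz continuous gradient. Under the usual assumptions on SIP, grids with $\Delta(G)\le d^2$ give the rate $O(d^{2/p})$, and in the worst case a bound of this order on the defect is necessary. So we are interested in

$$N(Y,d):=\min\{\,|G|\ \mid\ G\subset Y,\ \Delta(G)\le d^2\}.$$

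Two bounds are at hand. A grid of mesh-size $d^2/6$ shows $N(Y,d)=O(d^{-2s})$. Moreover, by the theorem of Bronshtein and Ivanov [5] (see Dudley [7] for facets), a convex body in $B$ can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-(m-1)/2})$ vertices. Applied in $\mathbb R^{m+1}$ to the convex hull of the points $(y,\|y\|^2)$, $y\in Y$, this gives $N(Y,d)=O(d^{-m})$. We know of no better general bound. Both will be improved by a power of $d$ for every $0<s<m$.

Let $m\ge2$. Write $s=s_0+\sigma$ with an integer $s_0$ and $0\le\sigma<1$, and define

$$a_i=1\ \ (i\le0),\qquad 2a_i=(1-\sigma)\,a_{i-s_0}+\sigma\,a_{i-s_0-1}\ \ (i\ge1),\qquad \alpha:=a_1+\dots+a_{m-1}. \tag{3}$$

(For $s_0=0$ the equation is to be solved for $a_i$.) We will prove that the exact worst-case order of $N(Y,d)$ is

$$\Psi(d):=\begin{cases} d^{-s} & \text{if } m-1<s\le m,\\[2pt] d^{-s}\sqrt{\log(1/d)} & \text{if } s=m-1,\\[2pt] d^{-2\alpha} & \text{if } 0<s<m-1.\end{cases} \tag{4}$$

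In the last case $s<2\alpha<2s$. Hence the doubled rate is available with $O(d^{-s})$ points on *all* sets of this size if and only if $s>m-1$. In two cases $\alpha$ has a closed form:

$$\alpha=s\Big(1-\big(\tfrac{s}{1+s}\big)^{m-1}\Big)\quad(s\le1),\qquad\qquad \alpha=\sum_{i=1}^{m-1}2^{-\lceil i/s\rceil}\quad(s\text{ integer}).$$

For integer $s<m-1$ the worst case already occurs among Lipschitz images of $[0,1]^s$. Thus curves of bounded length in $\mathbb R^m$, $m\ge3$, may need the order of $d^{-(2-2^{2-m})}$ points, and Lipschitz surfaces in $\mathbb R^4$ may need $d^{-5/2}$.

For $s<m-1$ we also show that $\operatorname{conv}Y$ can be approximated within $\varepsilon$ by the convex hull of $O(\varepsilon^{-\alpha})$ points of $Y$, and that this order is sharp in the worst case. The refinements of the bounds in [5], [7] by Bonnet [4] and by Arya and Mount [3] improve the constant for thin bodies but keep the exponent $(m-1)/2$. Lower bounds for polytope approximation in terms of a Hausdorff dimension go back to Schneider and Wieacker [12]. Nonsmooth convex sets in the plane were studied by Kamenev [10], and we claim no novelty for the planar case of the statement on convex hulls.

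**Remark :** The lower bounds concern grids that are fixed before $g$ is known. They do not apply to methods which adapt the grid to the problem, such as [13]. The dimension $m$ is fixed, and we do not study the cost of computing the grids.

Section 2 contains two examples. Section 3 relates the defect to the rate of convergence. The upper bound (4) is proved in Section 4 and the matching lower bound in Section 5.

## 2 Illustrative examples

On the real line the doubled rate is always cheap. Let $Y\subset[-1,1]$ be compact. Cover $Y$ by closed intervals of length $d$, and let $G$ contain the smallest and the largest point of $Y$ in each of them. Suppose that a point $y\in Y\setminus G$ is nearest to $z$. Then $y$ lies strictly between two gridpoints at distance at most $d$, and so does $z$. Hence $\Delta(G)\le d^2$, with two points per interval.

In $\mathbb R^3$ this fails even for polygonal curves. For a positive integer $M$ consider the points

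$$y_{ij}=\frac13\Big(\frac{i}{M^2},\ \frac{j}{M^3},\ \frac{i^2+j^2}{M^4}\Big),\qquad 0\le i\le M^2,\quad 0\le j\le M .$$

Let $Y$ be the polygonal path which runs through the rows $i=0,1,\dots$ in turn, with $j$ alternately increasing and decreasing. A step in $j$ has length at most $M^{-3}$ and a step in $i$ has length at most $M^{-2}$. So $Y$ has length at most $3$. With $w_{ij}=(2i/M^2,\,2j/M,\,-1)$ we find

$$\langle w_{ij},\,y_{ij}-y_{i'j'}\rangle=\frac{(i-i')^2+(j-j')^2}{3M^4}.$$

Now consider the linear problems

$$\min\ x\qquad\text{s.t.}\quad \langle w_{ij},y\rangle-x\le0,\ \ y\in Y .$$

A grid solves the problem with index $(i,j)$ with an error below $1/(6M^4)$ only if it contains a point less than half an edge away from $y_{ij}$ along the path. To serve all these problems it needs more than $M^3$ points. With $d=M^{-2}$ this is $d^{-3/2}$, although mesh-size $d$ requires only $O(d^{-1})$ points.

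The example also suggests the method. The slopes for which $y_{ij}$ is nearly optimal fill a rectangle with sides of order $M^{-2}$ and $M^{-1}$. The distances to the neighbouring vertices are of order $M^{-2}$ and $M^{-3}$. In each direction the product is $d^2$. In Section 4 we attach such a pair of mutually polar shapes to every point of an arbitrary set $Y$. The gridpoints are then counted by volume arguments which take some coordinates from one shape and the remaining coordinates from the other.

## 3 Rate of convergence

Let $B(y,r)$ denote the closed ball with centre $y$ and radius $r$. We put

$$\Gamma(u,z):=\|z-u\|^2-\operatorname{dist}(z,Y)^2=\max_{y\in Y}\ \big(\|u\|^2-\|y\|^2-2\langle z,u-y\rangle\big).$$

This function is convex in $z$. For $y\in Y$ we have $\Gamma(y,z)\ge0$ and $\Gamma(y,y)=0$. By (2), $\Delta(G)=\max_{z\in2B}\min_{y\in G}\Gamma(y,z)$. Taking $z\in Y$ shows that a grid with $\Delta(G)\le d^2$ has mesh-size at most $d$.

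Let $H_L$ be the class of all $h\in C^1(B)$ such that $\|\nabla h\|\le L$ and $\nabla h$ is Lipschitz continuous with constant $L$. The next lemma is the familiar description of maximizers as nearest points.

**Lemma 1** *For every grid $G$ and every $L>0$,*

$$\frac L6\,\Delta(G)\ \le\ \sup_{h\in H_L}\Big(\max_Yh-\max_Gh\Big)\ \le\ \frac L2\,\Delta(G).$$

PROOF : Let $y_0$ maximize $h\in H_L$ on $Y$, and put $z=y_0+\nabla h(y_0)/L\in2B$. For $y\in Y$, Taylor's inequality gives

$$0\le h(y_0)-h(y)\le-L\langle z-y_0,y-y_0\rangle+\frac L2\|y-y_0\|^2=\frac L2\big(\|z-y\|^2-\|z-y_0\|^2\big).$$

So $y_0$ is a point of $Y$ nearest to $z$, and the right-hand side equals $\frac L2\Gamma(y,z)$. Minimizing over $y\in G$ gives the upper bound. For the lower bound note that $-\frac L6\Gamma(\cdot,z)\in H_L$ for all $z\in2B$. $\square$

Let grids $Y_d$ be given for small $d>0$. We use the following assumptions, which are modelled on those of [15].

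**A1 :** The point $\bar x$ is a local minimizer of SIP. The points $x_d\in F(Y_d)$ satisfy $f(x_d)\le f(\bar x)$, and $x_d\to\bar x$ for $d\to0$.

The inequality holds, for instance, if $x_d$ solves SIP$(Y_d)$ on a fixed neighbourhood of $\bar x$.

**A2 :** There are a neighbourhood $U$ of $\bar x$, a number $L>0$ and a vector $\xi\in\mathbb R^n$ such that:

(α) $f$ is Lipschitz continuous on $U$, and $g$, $D_xg$ are continuous on $U\times Y$.

(β) $g(x,\cdot)\in H_L$ for all $x\in U$.

(γ) $D_xg(\bar x,y)\,\xi\le-1$ for all $y\in Y$ with $g(\bar x,y)=0$.

**Theorem 1**

*(a) Let A1, A2 hold and let $\Delta(Y_d)\le d^2$. Then $0\le f(\bar x)-f(x_d)=O(d^2)$. If (1) holds, then also $\|x_d-\bar x\|=O(d^{2/p})$.*

*(b) For every grid $G$ and $p\in\{1,2\}$ there is a problem SIP satisfying A2 and (1) such that all global solutions $x_G$ of SIP$(G)$ satisfy*

$$f(\bar x)-f(x_G)=\Delta(G),\qquad\|x_G-\bar x\|\ge\Delta(G)^{1/p}.$$

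*Here $f,\bar x,U,L,\xi,q$ do not depend on $Y$ or $G$.*

PROOF : (a) We follow the argument of [15]. By Lemma 1, $g(x_d,y)\le Ld^2/2$ for all $y\in Y$ and small $d$. By compactness of $Y$ there is a ball $U'\subset U$ around $\bar x$ such that each $y\in Y$ satisfies $g(\cdot,y)<0$ on $U'$ or $D_xg(\cdot,y)\xi\le-\frac12$ on $U'$. Hence $\hat x_d=x_d+Ld^2\xi$ lies in $F$ for small $d$, and

$$f(x_d)\le f(\bar x)\le f(\hat x_d)\le f(x_d)+O(d^2).$$

Under (1) it follows that $q\|\hat x_d-\bar x\|^p=O(d^2)$, which gives the second claim.

(b) Let $z$ attain the maximum in (2) and put $g(x,y)=-x_1-\Gamma(y,z)$. Then $F=\{x_1\ge0\}$ and $F(G)=\{x_1\ge-\Delta(G)\}$. Take $\bar x=0$, $L=6$, $q=1$, the first unit vector for $\xi$, and the unit ball for $U$. For $p=1$ choose $n=1$ and $f(x)=x_1$.

For $p=2$ choose $n=2$ and $f(x)=2|x_1+x_2^2|-x_2^2$. On $F\cap U$ we have $f(x)=2x_1+x_2^2\ge\|x\|^2$. Since $f(x)\ge|x_1+x_2^2|+x_1$ for all $x$, the solutions of SIP$(G)$ are given by $-x_1=x_2^2=\Delta(G)$. $\square$

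## 4 The number of gridpoints

From now on $m\ge2$, $k:=m-1$ and $0<s\le m$. The letters $c,C$ denote positive constants which depend only on $m$ and $s$.

**A3 :** For every $0<r\le1$ the set $Y$ can be covered by at most $A\,r^{-s}$ balls of radius $r$.

Fix $0<d\le\frac12$ and write $\Gamma_d:=\max\{d^2,\Gamma\}$. For $y\in Y$ consider

$$K_y:=\{z\in2B\mid\Gamma(y,z)\le d^2\}.$$

This is a compact convex set containing $B(y,d)$. By John's theorem [9] there are a point $o_y$ and an ellipsoid $E_y$, centred at $0$, with

$$o_y+\tfrac1mE_y\ \subset\ K_y\ \subset\ o_y+E_y .$$

Let $\lambda_1\le\dots\le\lambda_m$ be the lengths of the semi-axes of $E_y$, and let $e_1,\dots,e_m$ be their orthonormal directions. We suppress the dependence on $y$. Since $B(y,d)\subset K_y\subset2B$, we have $d\le\lambda_i\le2m$. Put $\rho_i:=d^2/\lambda_i\le d$ and

$$Q_y:=o_y+\frac1{2m}E_y,\qquad P_y:=\Big\{y+\frac1{10}\sum_{i=1}^m\tau_i\rho_ie_i\ \Big|\ \sum_{i=1}^m\tau_i^2\le1\Big\}.$$

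The sets $P_y$ play the role of Macbeath regions. The pairing of mutually polar local shapes is known from polytope approximation (see [2], [3], [11]).

**Lemma 2** *Let $y,y'\in Y$.*

*(a) For $u\in P_y$ and $z\in2B$ we have $|\Gamma(u,z)-\Gamma(y,z)|\le\frac12\Gamma_d(y,z)$.*

*(b) If $\Gamma(y',z_0)\le3d^2$ for some $z_0\in Q_y$, then*

$$\Gamma_d(y',z)\le36m\,\Gamma_d(y,z)\qquad\text{for all } z\in2B. \tag{5}$$

PROOF : Let $z\in2B$ and $\gamma:=\Gamma_d(y,z)/d^2\ge1$. By convexity and $\Gamma(y,y)=0$, the point $y+(z-y)/\gamma$ lies in $K_y$. Since $K_y-K_y\subset2E_y$, we get

$$z-y\in2\gamma E_y. \tag{6}$$

(a) The vector $v=u-y$ satisfies $\|v\|\le d/10$ and $|\langle v,w\rangle|\le d^2/10$ for all $w\in E_y$. So (6) gives

$$|\Gamma(u,z)-\Gamma(y,z)|=\big|\,\|v\|^2-2\langle v,z-y\rangle\big|\le\tfrac1{100}d^2+\tfrac4{10}\gamma d^2\le\tfrac12\gamma d^2 .$$

(b) The function $\ell=\Gamma(y',\cdot)-\Gamma(y,\cdot)$ is affine. It satisfies $\ell(z_0)\le3d^2$, and $\ell\ge-d^2$ on $K_y\supset z_0+\frac1{2m}E_y$. As $E_y=-E_y$, the linear part of $\ell$ is at most $8md^2$ in absolute value on $E_y$. By (6) and $y-z_0\in2E_y$ we have $z-z_0\in4\gamma E_y$. Consequently

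$$\Gamma(y',z)=\Gamma(y,z)+\ell(z)\le\gamma d^2+3d^2+32m\gamma d^2\le36m\gamma d^2 .\qquad\square$$

The relation (5) is not symmetric in $y$ and $y'$. To select the grid we therefore use a theorem of Chvátal and Lovász [6]: *every finite directed graph has a set of vertices, no two of them joined by an arc, from which every vertex can be reached by a directed path of length at most two.*

**Lemma 3** *There is a grid $G$ with $\Delta(G)\le(36md)^2$ such that for all distinct $y,y'\in G$,*

$$\|z-u\|<\|z-u'\|\qquad\text{for all } z\in Q_y,\ u\in P_y,\ u'\in P_{y'}. \tag{7}$$

PROOF : Let $Y'$ be a grid of mesh-size at most $d^2/6$. Since $\Gamma(\cdot,z)$ has Lipschitz constant $6$ on $B$ for $z\in2B$, we have $\Delta(Y')\le d^2$. For distinct $y',y\in Y'$ draw an arc from $y'$ to $y$ if (5) holds. Let $G\subset Y'$ be the set given by the cited theorem.

For $z\in2B$ there is $y\in Y'$ with $\Gamma_d(y,z)=d^2$. Applying (5) at most twice, we find $y''\in G$ with $\Gamma(y'',z)\le(36m)^2d^2$. This bounds the defect.

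Now let $y,y'\in G$ be distinct and $z\in Q_y$. There is no arc from $y'$ to $y$, so $\Gamma(y',z)>3d^2$ by Lemma 2(b). On the other hand $\Gamma(y,z)\le d^2$. Lemma 2(a) yields $\Gamma(u',z)>\frac32d^2\ge\Gamma(u,z)$, which is (7). $\square$

Let $G$ be this grid. We split it into the classes

$$G_t:=\{y\in G\mid t/2\le\lambda_m<t\},\qquad t=2d,\,4d,\,8d,\dots,\quad t\le4m.$$

The next lemma is the main counting tool. It is a discrete counterpart of the integral bounds for the Jacobian minors of a monotone map (cf. [1]).

**Lemma 4** *Let A3 hold. Then for each class $G_t$, each $0<\delta\le t$ and each $j=0,\dots,k$,*

$$\sum_{y\in G_t}\ \prod_{i=1}^{j}\min\Big\{1,\frac{\rho_i}{\delta}\Big\}\prod_{i=j+1}^{k}\frac{\lambda_i}{t}\ \le\ CA\,\delta^{-s}. \tag{8}$$

PROOF : Let $y,y'\in G$ be distinct. We square (7) and add the same inequality with the roles of $y$ and $y'$ exchanged. This gives

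$$\langle u-u',z-z'\rangle>0\qquad\text{for } u\in P_y,\ z\in Q_y,\ u'\in P_{y'},\ z'\in Q_{y'}. \tag{9}$$

For $J\subset\{1,\dots,m\}$ with $|J|=j$, let $\pi_J$ and $\pi_{J^c}$ be the coordinate projections, and put

$$W_y^J:=\pi_J\big(P_y\cap B(y,\delta)\big)\times\pi_{J^c}(Q_y)\subset\mathbb R^m .$$

For fixed $J$ these sets are pairwise disjoint. Indeed, $\pi_Ju=\pi_Ju'$ and $\pi_{J^c}z=\pi_{J^c}z'$ would make the inner product in (9) vanish.

Fix a ball $D=B(y_0,\delta)$. For $y\in G_t\cap D$ we have $B(y,\delta)\subset B(y_0,2\delta)$ and $Q_y\subset B(y,2\lambda_m)\subset B(y_0,3t)$. Hence

$$\sum_{y\in G_t\cap D}\ \sum_{|J|=j}\operatorname{vol}W_y^J\le C\,\delta^j\,t^{m-j}. \tag{10}$$

The set $P_y\cap B(y,\delta)$ contains a $j$-dimensional ellipsoid with semi-axes $\frac1{10}\min\{\delta,\rho_i\}e_i$, $i\le j$. The set $Q_y$ contains an $(m-j)$-dimensional ellipsoid with semi-axes $\frac1{2m}\lambda_ie_i$, $i>j$. Thus

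$$\operatorname{vol}W_y^J\ \ge\ c\,\big|\det(\pi_Je_i)_{i\le j}\big|\,\big|\det(\pi_{J^c}e_i)_{i>j}\big|\ \prod_{i=1}^j\min\{\delta,\rho_i\}\prod_{i=j+1}^m\lambda_i ,$$

where empty products and determinants equal $1$. By the Laplace expansion of $\det(e_1,\dots,e_m)=\pm1$, the products of the two absolute determinants sum over $J$ to at least $1$.

We insert this in (10), divide by $\delta^jt^{m-j}$ and use $\lambda_m/t\ge\frac12$. It follows that the points of $G_t\cap D$ contribute at most $C$ to the sum in (8). Since $\delta\le4m$, the set $Y$ is covered by $CA\delta^{-s}$ such balls $D$. $\square$

With $j=0$, $\delta=t$ and $\lambda_i\ge d$ we obtain in particular

$$d^k\,|G_t|\ \le\ \sum_{y\in G_t}\lambda_1\cdots\lambda_k\ \le\ CA\,t^{k-s}. \tag{11}$$

For $s=k$, summing (11) over $t$ would cost a full factor $\log(1/d)$. The square root comes from an estimate which treats all classes at once.

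**Lemma 5** *Let A3 hold with $s=k$. Then $\sum_{y\in G}\rho_1\cdots\rho_k\le CA$.*

PROOF : The points with $\lambda_m<12md$ lie in at most $C$ classes. By (11) and $\rho_i\le d$ they contribute at most $CA$.

Consider the other points $y$. Choose the sign of $e_m$ so that $\langle e_m,o_y-y\rangle\ge0$, and put $z_y=o_y+\frac{\lambda_m}{2m}e_m\in Q_y$. Then $\langle e_m,z_y-y\rangle\ge\lambda_m/(2m)$ and $\|z_y-y\|\le2\lambda_m$. For a unit vector $e$ with $\|e-e_m\|\le1/(8m)$ we get $\langle e,z_y-y\rangle\ge\lambda_m/(4m)\ge3d$, and therefore

$$\langle e,z_y-u\rangle\ge2d\qquad\text{for all } u\in P_y. \tag{12}$$

By A3 these points can be divided into at most $CAd^{-k}$ groups as follows. In each group all points lie in one ball $B(y_0,d)$, and all vectors $e_m$ lie within $1/(8m)$ of one unit vector $e$.

Within a group, the orthogonal projections of the sets $P_y\subset B(y_0,2d)$ onto $e^\perp$ are disjoint. Otherwise, after exchanging $y$ and $y'$ if necessary, there would be $u\in P_y$ and $u'\in P_{y'}$ with $u'=u+\tau e$ and $0\le\tau\le4d$. Then (12) gives

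$$\|z_y-u'\|^2-\|z_y-u\|^2=\tau\big(\tau-2\langle e,z_y-u\rangle\big)\le0,$$

contradicting (7).

Since $\langle e,e_m\rangle\ge\frac12$, the projection of $P_y$ has $k$-dimensional volume at least $c\,\rho_1\cdots\rho_k$. All projections from one group lie in a ball of radius $2d$. So each group contributes at most $Cd^k$. $\square$

For $s<k$ we will use (8) for several $j$, each with its own radius $\delta$. The recursion (3) supplies these radii. Write $\tau_+=\max\{\tau,0\}$ and $\beta_j:=a_{j-s_0}$. For $b\in\mathbb R^k$ and $j=0,\dots,k$ put

$$\Phi_j(b):=s(1-\beta_j)+\sum_{i=1}^j(\beta_j-b_i)_++\sum_{i=j+1}^kb_i .$$

**Lemma 6** *Let $s<k$.*

*(a) The sequence $(a_i)$ is positive, non-increasing and tends to $0$. Moreover $a_1\le\frac12$ and $s/2<\alpha<s$.*

*(b) If $\frac12\ge b_1\ge\dots\ge b_k$, then $\Phi_j(b)\le\alpha$ for some $j\in\{0,\dots,k\}$.*

PROOF : (a) For $s_0=0$ we have $a_i=(s/(1+s))^i$, $i\ge0$. For $s_0\ge1$ we have $a_1=\dots=a_{s_0}=\frac12$, and positivity and monotonicity follow from (3) by induction. Put $S_l=a_1+\dots+a_l$. Summing (3) over $i=1,\dots,l+s_0$ gives

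$$2S_{l+s_0}=(1-\sigma)(s_0+S_l)+\sigma(s_0+1+S_l-a_l)=s+S_l-\sigma a_l,\qquad l\ge0. \tag{13}$$

Since $S_l\le S_{l+s_0}$, all partial sums are at most $s$. Hence $a_i\to0$ and $\alpha=S_k<s$. Since $k\ge s_0+1$, (13) with $l=1$ gives $2\alpha\ge s+(1-\sigma)a_1>s$.

(b) Let $a=(a_1,\dots,a_k)$. As $\beta_0=1$, we have $\Phi_0(a)=\alpha$. For $s_0<j\le k$ and $l=j-s_0$, (13) gives

$$\Phi_j(a)=s(1-a_l)+\big(s_0a_l-(S_j-S_l)\big)+(\alpha-S_j)=\alpha .$$

Put $T_l=\sum_{i=l+1}^k(b_i-a_i)$, and let $j$ be the smallest index in $\{0,\dots,k\}$ at which $T_l$ is minimal. For $1\le i\le s_0$ we have $b_i\le\frac12=a_i$, so $T_0\le T_l$ for $l\le s_0$. Thus $j=0$ or $j>s_0$, and $\Phi_j(a)=\alpha$.

Since $b$ is non-increasing, there is $l\in\{0,\dots,j\}$ with

$$\sum_{i=1}^j(\beta_j-b_i)_+=\sum_{i=l+1}^j(\beta_j-b_i)=\sum_{i=l+1}^j(\beta_j-a_i)-(T_l-T_j)\le\sum_{i=1}^j(\beta_j-a_i)_+ .$$

Moreover $T_j\le T_k=0$, that is, $\sum_{i=j+1}^kb_i\le\sum_{i=j+1}^ka_i$. Together these inequalities give $\Phi_j(b)\le\Phi_j(a)=\alpha$. $\square$

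We can now prove the upper bound.

**Theorem 2** *Let A3 hold and let $\Psi$ be given by (4). Then*

$$N(Y,d)\le CA\,\Psi(d)\qquad\text{for all } 0<d\le\tfrac12 .$$

PROOF : It suffices to show $|G|\le CA\Psi(d)$ for the grid of Lemma 3, and then to replace $d$ by $d/(36m)$.

*Case $s>k$.* By (11), $|G|\le CAd^{-k}\sum_tt^{k-s}\le CAd^{-s}$.

*Case $s=k$.* There are at most $C\log(1/d)$ classes. We use $\lambda_i\rho_i=d^2$, the Cauchy-Schwarz inequality, (11) and Lemma 5 to find

$$d^k|G|\le\Big(\sum_{y\in G}\lambda_1\cdots\lambda_k\Big)^{1/2}\Big(\sum_{y\in G}\rho_1\cdots\rho_k\Big)^{1/2}\le CA\sqrt{\log(1/d)} .$$

*Case $s<k$.* Fix $t$ and put $\eta=(d/t)^2<1$. For $y\in G_t$ define $b=b(y)\in\mathbb R^k$ by $\lambda_i/t=\eta^{b_i}$. Since $d\le\lambda_1\le\dots\le\lambda_k$, we have $\frac12\ge b_1\ge\dots\ge b_k$. Apply Lemma 4 with $\delta=t\eta^{1-\beta_j}\le t$. Then $\rho_i/\delta=\eta^{\beta_j-b_i}$, and (8) becomes

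$$\sum_{y\in G_t}\eta^{\Phi_j(b(y))}\le CA\,t^{-s},\qquad j=0,\dots,k .$$

We add these inequalities. By Lemma 6(b) each $y$ contributes at least $\eta^\alpha$, so that

$$|G_t|\le CA\,t^{-s}\eta^{-\alpha}=CA\,t^{2\alpha-s}\,d^{-2\alpha}.$$

Since $2\alpha>s$ and $t\le4m$, the sum over $t$ is at most $CAd^{-2\alpha}$. $\square$

Solving $CA\Psi(d)\le N$ for $d$ and applying Theorem 1(a) gives the rate in terms of the number of constraints.

**Corollary 1** *Let A3 hold. Let $\varepsilon_N$ be $N^{-2/s}$ if $s>m-1$, $N^{-2/s}(\log N)^{1/s}$ if $s=m-1$, and $N^{-1/\alpha}$ if $s<m-1$. There are grids $G_N$ with at most $N$ points, independent of $f$ and $g$, such that $\Delta(G_N)=O(\varepsilon_N)$. If SIP satisfies A2 and (1), and the points $x_N\in F(G_N)$ satisfy A1 for $N\to\infty$, then*

$$f(\bar x)-f(x_N)=O(\varepsilon_N),\qquad\|x_N-\bar x\|=O(\varepsilon_N^{1/p}).$$

## 5 Sharpness of the bounds

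We first treat $s<k$ by extending the second example of Section 2. For $0<\varepsilon<1$ put $M_i=\varepsilon^{-a_i}$, and let $V_\varepsilon$ be the set of all points

$$y_\nu=\frac\varepsilon m\big(M_1\nu_1,\dots,M_k\nu_k,\ \|\nu\|^2\big),\qquad\nu\in\mathbb Z^k,\quad0\le\nu_i\le M_i .$$

Then $|V_\varepsilon|\ge\varepsilon^{-\alpha}$. Since $\varepsilon M_i^2\le1$, we have $V_\varepsilon\subset B$.

**Lemma 7** *Let $s<k$.*

*(a) $V_\varepsilon$ satisfies A3 with $A=C$.*

*(b) If $\emptyset\ne G\subset\operatorname{conv}V_\varepsilon$ and $|G|<\varepsilon^{-\alpha}$, then there is a unit vector $w$ with*

$$\max_{y\in V_\varepsilon}\langle w,y\rangle-\max_{y\in G}\langle w,y\rangle\ge\frac{\varepsilon}{4m^2}.$$

*(c) If $s$ is an integer, then $V_\varepsilon$ lies in the image of a map $[0,1]^s\to\operatorname{conv}V_\varepsilon$ with Lipschitz constant $C$.*

PROOF : (a) We first show that

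$$\sum_{i=1}^k\min\{a_i,(2a_i-\beta)_+\}\le s(1-\beta)\qquad\text{for all }\beta\le1. \tag{14}$$

For $\beta\le0$ this follows from $\alpha<s$. For $\beta>0$ choose $l\ge0$ with $a_{l+1}\le\beta\le a_l$. By (3) and monotonicity,

- $2a_i\ge a_l\ge\beta$ for $l<i\le l+s_0$,
- $2a_i\le(1-\sigma)\beta+\sigma a_l$ for $i=l+s_0+1$,
- $2a_i\le a_{l+1}\le\beta$ for $i>l+s_0+1$.

So the sum in (14), even when extended over all $i\ge1$, is at most

$$S_l+\big(2(S_{l+s_0}-S_l)-s_0\beta\big)+\sigma(a_l-\beta).$$

By (13) this equals $s(1-\beta)$.

Now let $0<r\le1$ and write $r=\varepsilon^{1-\beta}$. The number $\varepsilon M_i\nu_i$ takes at most $2M_i$ values, all in $[0,\varepsilon M_i^2]$. These values are covered by at most $2\varepsilon^{-\min\{a_i,(2a_i-\beta)_+\}}$ intervals of length $r$. Moreover

$$\|y_\nu-y_{\nu'}\|\le\frac3m\sum_{i=1}^k\varepsilon M_i|\nu_i-\nu_i'| . \tag{15}$$

By (14), $V_\varepsilon$ is therefore a union of at most $2^kr^{-s}$ sets of diameter at most $3r$.

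(b) The vector $w_\nu=(2\nu_1/M_1,\dots,2\nu_k/M_k,-1)$ satisfies $\|w_\nu\|\le2m$ and

$$\langle w_\nu,y_\nu-y_{\nu'}\rangle=\frac\varepsilon m\|\nu-\nu'\|^2\ge\frac\varepsilon m\qquad\text{for }\nu'\ne\nu .$$

Write each point of $G$ as a convex combination of $V_\varepsilon$. In each combination at most one weight exceeds $\frac12$. As $|G|<|V_\varepsilon|$, some $y_\nu$ has weight at most $\frac12$ in all of them. Then $\langle w_\nu,y_\nu-y\rangle\ge\varepsilon/(2m)$ for all $y\in G$, and we take $w=w_\nu/\|w_\nu\|$.

(c) Split $\{1,\dots,k\}$ into its residue classes modulo $s$. Let $V^l$ be the set of those $y_\nu$ for which $\nu$ is supported in the $l$-th class. Then $V_\varepsilon=V^1+\dots+V^s$. For a class $\{i_1<i_2<\dots\}$ we have $a_{i_j}=2^{-j}$, and so

$$\varepsilon\,M_{i_1}\cdots M_{i_{j-1}}M_{i_j}^2=1 .$$

Join each $y_\nu\in V^l$, $\nu\ne0$, by a segment to the point obtained by lowering the last non-zero entry of $\nu$ by one. If this entry has index $i_j$, the segment has length at most $3\varepsilon M_{i_j}$ by (15). There are at most $2^jM_{i_1}\cdots M_{i_j}$ segments of this kind. So the segments form a tree of total length at most $C$.

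Passing twice along each edge gives a map $\varphi_l:[0,1]\to\operatorname{conv}V^l$ with Lipschitz constant $C$ whose image contains $V^l$. The map $\varphi_1(\tau_1)+\dots+\varphi_s(\tau_s)$ has the required properties. $\square$

**Theorem 3** *There are $A_0,c,d_0>0$, depending only on $m$ and $s$, such that the following is true.*

*(a) For each $0<d\le d_0$ there is a compact set $Y\subset B$ satisfying A3 with $A=A_0$ and*

$$N(Y,d)\ge c\,\Psi(d).$$

*If $s<m-1$ is an integer, $Y$ can be chosen as the image of $[0,1]^s$ under a map whose Lipschitz constant depends only on $m$.*

*(b) For each positive function $\omega$ with $\omega(d)\to0$ for $d\to0$ there is a single compact set $Y\subset B$ satisfying A3 such that*

$$\limsup_{d\to0}\ \frac{N(Y,d)}{\omega(d)\Psi(d)}=\infty .$$

PROOF : (a) *Case $s>k$.* Let $Y\subset B$ be a product of $m$ equal Cantor sets, each generated by two similarities of ratio $2^{-m/s}$ (a cube if $s=m$). Its covering numbers lie between $cr^{-s}$ and $Cr^{-s}$. A grid with $\Delta(G)\le d^2$ has mesh-size at most $d$, hence at least $cd^{-s}$ points.

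*Case $s<k$.* Put $\varepsilon=4m^2d^2$. Take $Y=V_\varepsilon$ or, for integer $s$, the image of the map in Lemma 7(c). In both cases A3 holds with $A=C$, and $V_\varepsilon\subset Y\subset\operatorname{conv}V_\varepsilon$. By Lemma 7(b) and Lemma 1 with $L=1$, a grid with fewer than $\varepsilon^{-\alpha}$ points has $\Delta(G)\ge2d^2$.

*Case $s=k$.* Let $\Lambda$ be the largest integer with $2^{-\Lambda-1}\ge8d$. For small $d$ it is positive and of order $\log(1/d)$. Put $\theta=\frac1{16}\Lambda^{-1/k}$. For each of the $\Lambda$ levels $t=2^{-2},\dots,2^{-\Lambda-1}$ take the spheres of radius $\theta t$ with centres

$$(t\nu,\,t)\in\mathbb R^k\times\mathbb R,\qquad\nu\in\mathbb Z^k,\quad\|t\nu\|\le\tfrac12 .$$

Level $t$ has between $ct^{-k}$ and $Ct^{-k}$ spheres. Let $Y$ be the union of all these spheres.

We check A3. The levels $t\le r$ lie within distance $2r$ of a $k$-dimensional disc, so they are covered by $Cr^{-k}$ balls of radius $r$. The number of balls needed for the other levels is at most

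$$\sum_{t>r}Ct^{-k}\big(1+(\theta t/r)^k\big)\le Cr^{-k}(1+\Lambda\theta^k)\le Cr^{-k}.$$

Now let $\Delta(G)\le d^2$, and consider a sphere $S$ of level $t$ with centre $o$. All other spheres have distance at least $3t/8$ from $o$. For a unit vector $e$, the point $z=o+te/8$ is within $t/8$ of $S$ and at least $t/4$ away from $Y\setminus S$. Hence $\Gamma(y,z)\ge3t^2/64>d^2$ for $y\in Y\setminus S$. For $y=o+\theta te'\in S$ we have

$$\Gamma(y,z)=\tfrac18\,\theta t^2\,\|e-e'\|^2 .$$

So the balls of radius $\sqrt{8/\theta}\,d/t$ around the directions $e'$ of the points of $G\cap S$ cover the unit sphere. This forces $|G\cap S|\ge c\,(\sqrt\theta\,t/d)^k$. Summing over all spheres gives

$$|G|\ge c\,\Lambda\,\theta^{k/2}d^{-k}\ge c\,\sqrt\Lambda\ d^{-k}.$$

(b) Fix a unit vector $e$. For $i\ge1$ put $o_i=2^{-i}e$ and $r_i=2^{-i}/20$. For fixed $i$ the quotient $\Psi(r_id)/\Psi(d)$ stays bounded as $d\to0$. So we can choose $d_i\le d_0$ with

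$$\omega(r_id_i)\,\Psi(r_id_i)\le\Psi(d_i)/i .$$

Let $Y^i$ be the set from (a) for $d=d_i$, and put $Y=\{0\}\cup\bigcup_i(o_i+r_iY^i)$. This is a compact subset of $B$. The pieces with $r_i<r$ lie in $B(0,21r)$. The others are covered by $\sum_iA_0(r_i/r)^s\le Cr^{-s}$ balls of radius $r$. Thus A3 holds.

A point $z\in B(o_i,2r_i)$ is within $3r_i$ of the $i$-th piece and at least $7r_i$ away from the rest of $Y$. So $\Gamma(y,z)\ge40r_i^2$ for all $y\in Y$ outside this piece. If $\Delta(G)\le(r_id_i)^2$, the points of $G$ in the $i$-th piece therefore form, after rescaling, a grid for $Y^i$ with defect at most $d_i^2$. It follows that

$$N(Y,r_id_i)\ge N(Y^i,d_i)\ge c\,\Psi(d_i)\ge c\,i\,\omega(r_id_i)\,\Psi(r_id_i).\qquad\square$$

Together with Theorem 1(b) this shows that the rates in Corollary 1 are of optimal order in the worst case over index sets and problems. For $s<m-1$ the lower bound used only linear functions. This gives the result on convex hulls.

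**Corollary 2** *Let A3 hold with $s<m-1$, and let $0<\varepsilon\le\frac18$. Then there is $G\subset Y$ with $|G|\le CA\,\varepsilon^{-\alpha}$ such that $\operatorname{conv}G$ has Hausdorff distance at most $\varepsilon$ from $\operatorname{conv}Y$. Conversely, for each small $\varepsilon$ there is a set $Y$ satisfying A3 with $A=C$ such that every polytope in $\operatorname{conv}Y$ with this accuracy has at least $c\,\varepsilon^{-\alpha}$ vertices.*

PROOF : The Hausdorff distance of two compact convex sets is the largest difference of their support functions on the unit sphere. The first claim follows from Theorem 2 with $d^2=2\varepsilon$ and Lemma 1 with $L=1$. For the second, apply Lemma 7 to $Y=V_{8m^2\varepsilon}$. $\square$

**Remark :** A curve of bounded length satisfies A3 with $s=1$. So for $m\ge3$ its convex hull can be approximated within $\varepsilon$ using $O(\varepsilon^{-(1-2^{1-m})})$ of its points. By Lemma 7(c) this order cannot be improved for the class of such curves. In $\mathbb R^3$ the best worst-case error with $N$ vertices is thus of order $N^{-4/3}$. Equidistant points on the curve and the bound of [5] both guarantee only $N^{-1}$.

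## References

[1] Alberti G., Ambrosio L., *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z. 230, 259-316, (1999).

[2] Arya R., Arya S., da Fonseca G.D., Mount D.M., *Optimal bound on the combinatorial complexity of approximating polytopes*, ACM Trans. Algorithms 18, No. 4, (2022).

[3] Arya S., Mount D.M., *Optimal volume-sensitive bounds for polytope approximation*, arXiv:2303.09586, (2023).

[4] Bonnet G., *Polytopal approximation of elongated convex bodies*, arXiv:1612.04706, (2016).

[5] Bronshtein E.M., Ivanov L.D., *The approximation of convex sets by polyhedra*, Siberian Math. J. 16, 852-853, (1975).

[6] Chvátal V., Lovász L., *Every directed graph has a semi-kernel*, in 'Hypergraph Seminar', Lecture Notes in Math. 411, Springer, Berlin, p. 175, (1974).

[7] Dudley R.M., *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10, 227-236, (1974).

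[8] Hettich R., Kortanek K.O., *Semi-infinite programming: Theory, methods, and applications*, SIAM Review 35, 380-429, (1993).

[9] John F., *Extremum problems with inequalities as subsidiary conditions*, in 'Studies and Essays Presented to R. Courant', Interscience, New York, 187-204, (1948).

[10] Kamenev G.K., *On the approximation properties of nonsmooth convex disks*, Comput. Math. Math. Phys. 40, No. 10, 1404-1414, (2000).

[11] Naszódi M., Nazarov F., Ryabogin D., *Fine approximation of convex bodies by polytopes*, arXiv:1705.01867, (2017).

[12] Schneider R., Wieacker J.A., *Approximation of convex bodies by polytopes*, Bull. London Math. Soc. 13, 149-156, (1981).

[13] Seidel T., Küfer K.-H., *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*, arXiv:1910.13798, (2019).

[14] Shapiro A., *Semi-infinite programming, duality, discretization and optimality conditions*, Optimization 58, 133-161, (2009).

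[15] Still G., *Discretization in semi-infinite programming: the rate of convergence*, Math. Programming 91, 53-69, (2001).
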